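\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\1{{\mathbf 1}}
\def\MR{{\mathcal R}}
\def\MN{{\mathcal N}}
\def\MF{{\mathcal F}}
\def\e{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Scan statistics in polylogarithmic time]{Simulation of the Multidimensional Discrete Scan Statistic in Polylogarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the scan statistic of an i.i.d.\ field with values in $\{0,\dots,q\}$ on a box of $V$ sites, in any fixed dimension. For every rectangular window, we show that it can be simulated within total variation distance $\e$ in time polynomial in $\log(V/\e)$, $q$ and the binary length of the probabilities. Tail probabilities are then estimated with relative error $\delta$ plus absolute error $\e$ at $\delta^{-2}$ times such a cost, and the distribution is computed deterministically within $\e$ in quasi-polynomial time. The binomial and Poisson models are covered as well. For the likelihood ratio scan over boxes of all sizes in a Bernoulli field with known parameter $p\le1/2$, we estimate the tail probability in time polynomial in $1/\delta$, $\log(V/\e)$ and the length of the input, up to the same errors and a shift $\delta$ of the threshold.
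\end{abstract}
\maketitle

\section{Introduction}\label{s1}
\noindent
Fix a dimension $d\ge1$. Let $\MR=\prod_{j=1}^d\{1,\dots,T_j\}$ be a region with $V=T_1\cdots T_d$ sites, carrying i.i.d.\ integer valued random variables $X_i$, $i\in\MR$. A \emph{box} is a product of integer intervals, and for a box $B\subset\MR$ we write $Y(B)=\sum_{i\in B}X_i$. Given integers $1\le m_j\le T_j$, put $w=m_1\cdots m_d$ and
\begin{equation}
Y_s=Y\Big(\prod_{j=1}^d(s_j,s_j+m_j]\Big),\qquad 0\le s_j\le T_j-m_j .
\end{equation}
The discrete scan statistic is the largest of these window sums,
\begin{equation}
S=\max_s Y_s .
\end{equation}
Large values of $S$ are evidence for a cluster with the shape of the window, and the distribution of $S$ is needed to calibrate the test (\citet{GNW}). When the size of the cluster is unknown, one maximizes a likelihood ratio over boxes of all sizes, in the spirit of \citet{Ku}.

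For $d\ge2$ the distribution is known explicitly only in special cases. There are limit theorems in particular regimes (\citet{DW}, \citet{Ch}, \citet{SA}) and product type approximations (\citet{GGS}). \citet{HP} for $d=2$ and \citet{AP} for $d=3$ obtain approximations with error bounds from the distribution of $S$ on $2^d$ small regions. These bounds require a high threshold and contain a term which further computation does not reduce. The small regions have to be simulated, for which \citet{AP} use the importance sampling method of \citet{NP}. Every replication generates of order $w$ observations, and in their tables the simulation error is the larger part of the total error.

Simulating the whole region removes the bias, at a cost of order $V$ per replication. For windows of variable size, the fast scans of \citet{ADH} and \citet{Wa} have a cost almost linear in the number of observations. For Gaussian fields on a fixed compact set, the estimators of \citet{ABL} and \citet{LL} are efficient at high levels, but each replication uses a number of points which is a power of the inverse accuracy.

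We show that $S$ can be simulated without generating the observations. If $X_i$ takes values in $\{0,\dots,q\}$, then one replication, correct within total variation distance $\e$, takes time polynomial in $\log V$, $\log(1/\e)$, $q$ and the binary length of the probabilities (Theorem~\ref{main}). No relation is assumed between the window, the region and the distribution. For the likelihood ratio scan over all boxes of a Bernoulli field with known $p\le1/2$, we estimate tail probabilities in time polynomial in $\log(V/\e)$, the input length and $1/\delta$. Here $\e$ is an absolute error, and $\delta$ bounds both the relative error and an error in the threshold (Theorem~\ref{multi}). We know of no earlier method for either problem which reaches an arbitrary guaranteed accuracy, for all window sizes, at a cost polylogarithmic in $V$.

Section~\ref{s2} states the main theorem and treats regions comparable in size to the window. Section~\ref{s3} passes to arbitrary regions. Tail probabilities, deterministic error bounds, and the binomial and Poisson models are the subject of Section~\ref{s4}. Windows of unknown size are considered in Section~\ref{s5}, and Section~\ref{s6} concludes.

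\section{Methodology}\label{s2}
\noindent
Our algorithms use fair random bits, and time means the number of bit operations in the worst case. Integers are given in binary. The accuracies $\e$ and $\delta$ are negative powers of $2$. The letters $C,c$ denote positive constants which depend only on $d$ and may change from line to line.

\begin{theorem}\label{main}
Let the $X_i$ be i.i.d.\ on $\{0,\dots,q\}$, with rational probabilities of total binary length $b$. There is a randomized algorithm which, given these probabilities, $(T_j)$, $(m_j)$ and $\e$, runs in time
\[
C\big(q+b+\log(V/\e)\big)^C
\]
and returns an integer whose law is within total variation distance $\e$ of the law of $S$.
\end{theorem}

As in \citet{AP}, we start by writing $S$ as the maximum of a $1$-dependent family. For $k\in\prod_j\{0,\dots,\lfloor T_j/m_j\rfloor-1\}$, the \emph{patch} $k$ is the set of positions $s$ with $\lfloor s_j/m_j\rfloor=k_j$ for all $j$. Let $N$ be the number of patches, $Z_k$ the maximum of $Y_s$ over patch $k$, and $\Omega_k$ the union of its windows. Then $S=\max_kZ_k$. The boxes $\Omega_k$ and $\Omega_{k'}$ are disjoint when $|k-k'|\ge2$, where $|\cdot|$ is the maximum norm. The $N$ windows at the positions $(k_jm_j)_j$ are disjoint, so
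\begin{equation}\label{disj}
\PP(S<\tau)\le e^{-Nu(\tau)},\qquad\text{where } u(\tau)=\PP(Y_0\ge\tau).
\end{equation}
The proof has three steps. We first determine $Z_k$ exactly from a few box sums. We then generate patches with a large $Z_k$. Finally we decide, with the correct probability, whether such a patch beats all the others, while looking at very few of them.

Throughout, $\ell=\lceil C_0(q+b+\log(V/\e))\rceil$, where $C_0=C_0(d)$ is chosen after all other constants and is sufficiently large. A quantity is \emph{polynomial} if it is at most $\ell^C$, and \emph{negligible} if it is at most $(V\ell)^Ce^{-\ell}$. A sum of $(V\ell)^C$ negligible terms is negligible, and in particular smaller than $\e$. Real numbers are computed to polynomially many digits, and rejection loops with acceptance probability at least $\ell^{-C}$ are stopped after polynomially many rounds. Both conventions cause negligible errors in total variation.

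Subtract from all the $X_i$ a most likely value, which shifts $S$ by a known constant. Put $\mu=\EE X_i$, $\sigma^2=\Var X_i$ and $p=\PP(X_i\ne0)$. We may assume $\sigma>0$. Then $|X_i|\le q$, $|X_i-\mu|\le q$ and, since the values are integers,
\begin{equation}\label{sig}
1-p\ge\frac1{q+1},\qquad \sigma^2\ge p(1-p)\ge\frac p{q+1}.
\end{equation}
Call the field \emph{regular} if every box $B\subset\MR$ satisfies
\begin{align}
\big|Y(B)-\mu|B|\big|&\le2\sigma\sqrt{\ell|B|}+q\ell,\label{ra}\\
\sum_{i\in B}(X_i-\mu)^2&\le2\sigma^2|B|+2q^2\ell,\label{rb}\\
\#\{i\in B:X_i\ne0\}&\le2p|B|+2\ell.\label{rc}
\end{align}
There are at most $V^2$ boxes. By Bernstein's inequality the field is regular outside an event of negligible probability.

\subsection{Computing box sums without the observations}
A \emph{query} names a box and asks how many times each value occurs in it. A \emph{virtual field} consists of a partition of a box into cells by coordinate hyperplanes, together with these counts for every cell. It stands for the field obtained by arranging the values uniformly at random, independently in the different cells. A field of independent variables whose law is constant on each cell is obtained by drawing multinomial counts. Generating a large random object on demand in this way is a known device; see \citet{GGN}.

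\begin{lemma}\label{virt}
Polynomially many adaptive queries to a virtual field with polynomially many cells can be answered in polynomial time, with negligible error in total variation. Binomial and multinomial counts with at most $V$ trials can be drawn with the same bounds.
\end{lemma}

\begin{proof}
For each query, add the $2d$ hyperplanes which bound the box. When a cell is cut, the counts in one part are multivariate hypergeometric. Given these counts, the two parts are again uniformly and independently arranged. As $d$ is fixed, the number of cells stays polynomial.

A multinomial or multivariate hypergeometric vector is drawn through $q$ binomial or hypergeometric variables. Each of these has the law of a sum of independent Bernoulli variables (\citet{VM} for the hypergeometric law). If its variance is $v$, then its point masses are at most $C/(1+\sqrt v)$, and it lies within $2\sqrt{\ell v}+\ell$ of its mean with probability at least $1-2e^{-\ell}$. Rejection from the uniform law on this interval succeeds with probability at least $c/\ell$. The masses are evaluated by Stirling's series.
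\end{proof}

A field which equals one virtual field on $\Omega_k$ and another outside $\Omega_k$ can also be queried: each query to it amounts to three queries to the two fields.

\subsection{Computing the maximum over one patch}
Translate a patch so that its positions form the set $\prod_j\{0,\dots,n_j\}$, with $n_j<m_j$, and write $Z$ and $\Omega$ for $Z_k$ and $\Omega_k$. Let $\sigma_j^2=\sigma^2w/m_j$, the variance of one slice of a window. The next lemma says that, at each scale, the positions which come close to the maximum are confined to a small set.

\begin{lemma}\label{near}
Outside an event of negligible probability, the following holds for every $j$ and every integer $H\ge1$ with $v:=H\sigma_j^2\ge q^2\ell$. The $j$-th coordinates of the positions $s$ of the patch with $Y_s>Z-\sqrt v$ can be covered by $C\ell$ intervals of $H$ integers.
\end{lemma}

\begin{proof}
By a union bound we may fix $H\le V$ and $j$, say $j=1$. Put $m=m_1$, write sites as $(x,y)$ with $x$ the first coordinate, and let $M(t)$ be the maximum of $Y_s$ over the positions of the patch with $s_1=t$.

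Let $\MF_t$ be generated by the variables $X_{(x,y)}$ with $x\le t$ or $m<x\le m+t$, and, for each $y$, by the multiset $\{X_{(x,y)}:t<x\le m\}$. These $\sigma$-fields increase with $t$, and $Y_s$ is $\MF_t$-measurable when $s_1=t$. Given $\MF_t$, the multisets are arranged uniformly and independently along their lines. The variables with $x>m+t$ are independent of these arrangements and keep their original law.

Let $t\le n_1-9\ell H$. Choose the first position $s$ with $s_1=t$ and $Y_s=M(t)$, and write its window as $(t,t+m]\times D$. Call $t$ \emph{good} if $B=(t,m]\times D$ satisfies Eqs.\eqref{ra} and \eqref{rb}. This event belongs to $\MF_t$. Moving the window by $H$ in the first direction changes its sum by $U-U'$, where $U$ and $U'$ are the sums of $X_i-\mu$ over $(m+t,m+t+H]\times D$ and $(t,t+H]\times D$.

Given $\MF_t$, the variable $U'$ is a sum of independent samples without replacement, one from each line. The sampling fraction is $\varphi=H/(m-t)\le1/(9\ell)$, and $\varphi\sigma^2|B|=v$. Hence at a good $t$,
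\[
|\EE(U'|\MF_t)|=\varphi\big|Y(B)-\mu|B|\big|\le\tfrac23\sqrt v+\tfrac q9\le\sqrt v,
\]
\[
\Var(U'|\MF_t)\le\varphi\sum_{i\in B}(X_i-\mu)^2\le2v+\tfrac29q^2\le3v.
\]
By Chebyshev's inequality, $U'\le4\sqrt v$ with conditional probability at least $2/3$. The variable $U$ is independent of $(\MF_t,U')$ apart from the choice of $D$, and has variance $v$. Since $q/\sqrt v\le\ell^{-1/2}$, the Berry--Esseen theorem gives $U\ge5\sqrt v$ with conditional probability at least $c$. Thus, for an absolute constant $c_1>0$,
\begin{equation}\label{up}
\PP\big(M(t+H)\ge M(t)+\sqrt v\,\big|\,\MF_t\big)\ge c_1\quad\text{when $t$ is good.}
\end{equation}

Fix an integer $z$. Let $t_1$ be the first $t$ with $M(t)>z-\sqrt v$, and let $t_{i+1}$ be the first such $t\ge t_i+H$. These are stopping times. Put $r=\lceil\ell/c_1\rceil$. Suppose that the field is regular, $Z=z$ and $t_r\le n_1-9\ell H$. Then $t_1,\dots,t_r$ are good, and at each of them the increase in Eq.\eqref{up} fails, since it would take $M$ above $z$. By successive conditioning this has probability at most $(1-c_1)^r\le e^{-\ell}$.

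There are at most $2qw+1$ values of $z$. So, outside an event of negligible probability, all $t$ with $M(t)>Z-\sqrt v$ lie in the intervals $[t_i,t_i+H)$, $i<r$, or in $(n_1-9\ell H,n_1]$.
\end{proof}

We now search for the maximum by adaptive refinement. Searches of this kind were developed for Brownian motion by \citet{CHH} and \citet{GVM}, and for fractional Brownian motion by \citet{WW}. For a discrete field a last stage is needed, because the maximum may be attained at very many positions.

\begin{proposition}\label{local}
There is a deterministic procedure which makes polynomially many queries inside $\Omega_k$, runs in polynomial time, and returns an integer $\hat Z_k$ such that $\PP(\hat Z_k\ne Z_k)$ is negligible.
\end{proposition}

\begin{proof}
Assume that the field is regular and that the conclusion of Lemma~\ref{near} holds. On other fields the procedure is stopped, and returns $0$, if it exceeds the time bound found below.

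For integers $a\ge0$ put $\Delta_a=2^aq\sqrt\ell$, and let $h_j(a)$ be the largest power of $2$ not exceeding $\max(1,\Delta_a^2/\sigma_j^2)$. Let $[s]_a$ be the position obtained by rounding each $s_j$ down to a multiple of $h_j(a)$. Rounding one coordinate adds a box to the window and removes a box of the same volume, and these boxes satisfy $\sigma^2|B|\le(h_j(a)-1)\sigma_j^2\le\Delta_a^2$. By Eq.\eqref{ra},
\begin{equation}\label{round}
|Y_s-Y_{[s]_a}|\le2d(2\sqrt\ell\Delta_a+q\ell)\le\eta_a:=6d\sqrt\ell\,\Delta_a .
\end{equation}
Start at a level $a\le C\ell$ for which $h_j(a)\ge m_j$ for all $j$, with the list $\mathcal L_a=\{0\}$. Given $\mathcal L_{a+1}$, query $Y_s$ for all positions with $s=[s]_a$ and $[s]_{a+1}\in\mathcal L_{a+1}$. There are at most $4^d|\mathcal L_{a+1}|$ of them. Let $\mathcal L_a$ consist of those whose sum is within $\eta_a$ of the largest one found.

Let $s^*$ be a maximizing position. By Eq.\eqref{round} and induction, $[s^*]_a\in\mathcal L_a$, and $Y_s\ge Z-2\eta_a$ for all $s\in\mathcal L_a$. Apply Lemma~\ref{near} with $H=\lceil9\eta_a^2/\sigma_j^2\rceil\le C\ell h_j(a)$. It shows that the $j$-th coordinate takes at most $C\ell^2$ values on $\mathcal L_a$. Thus $|\mathcal L_a|\le C\ell^{2d}$.

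For each $j$ we now know $C\ell^2$ intervals $[t,t+h)$, with $h=h_j(0)$, one of which contains $s_j^*$. If $h>1$ then $h\sigma_j^2\le q^2\ell$. By Eqs.\eqref{sig} and \eqref{rc}, the two slabs of $\Omega$ given by $i_j\in(t,t+h)$ and $i_j-m_j\in(t,t+h)$ then contain at most $Cq^3\ell$ nonzero entries. We find their $j$-th coordinates by bisection. Declare $t$ to be a candidate for the $j$-th coordinate, as well as every $r\in(t,t+h)$ such that $\Omega$ has a nonzero entry with $i_j\in\{r,r+m_j\}$.

If $s_j\in(t,t+h)$ is not a candidate, then decreasing $s_j$ by one does not change $Y_s$. Hence some maximizing position has only candidates as coordinates. We query these $C(q\ell)^{3d}$ positions and return the largest sum.
\end{proof}

\section{Simulation by importance sampling}\label{s3}

\subsection{Generating a high patch}
We use the method of \citet{KL} for sampling from a union of events, which also underlies the algorithm of \citet{NP}. In one case indicators are replaced by exponential weights, as in \citet{SSY}. We apply it to polynomially many windows of the patch, so that its efficiency does not deteriorate with $w$. Put $\kappa=\ell^{12d}$.

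\begin{lemma}\label{plant}
For every integer $\tau$ there are a rational number $\pi(\tau)$, computable in polynomial time, and events $A_k$, decided in polynomial time by queries inside $\Omega_k$, with the following properties.
\begin{enumerate}
\item The probability of $\{Z_k\ge\tau\}\setminus A_k$ is negligible.
\item $\PP(A_k)\le\pi(\tau)\le\kappa u(\tau)+2e^{-\ell}$.
\item For any $\pi\ge\pi(\tau)$, a polynomial time procedure either fails or returns a virtual field on $\Omega_k$. Up to a negligible error, the returned field is distributed according to the sub-probability measure $\PP(\,\cdot\cap A_k)/\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We shall construct $A_k$ and polynomially many functions $f_r\ge0$ of the field on $\Omega_k$, computable by queries, such that
\[
\sum_rf_r\ge1\text{ on }A_k,\qquad \sum_r\gamma_r\le\kappa u(\tau),\quad\text{where }\gamma_r=\EE f_r.
\]
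The numbers $\gamma_r$ will be computable and the laws $f_r\,d\PP/\gamma_r$ easy to simulate.

This suffices. Let $\gamma$ be the maximum of $\sum_r\gamma_r$ over the at most $2^d$ shapes of patches, and choose $\pi(\tau)\in[\gamma+e^{-\ell},\gamma+2e^{-\ell}]$. Select $r$ with probability $\gamma_r/\pi$, and fail with the remaining probability. Draw a field from $f_r\,d\PP/\gamma_r$ and accept it with probability $\1_{A_k}/\sum_{r'}f_{r'}$. The result has distribution $\1_{A_k}d\PP/\pi$. For the construction, put $v=\sigma^2w$.

\emph{Case 1: $v\ge\ell^8$.} Let $x=(\tau-\mu w)/\sqrt v$. If $x\le1$, then $u(\tau)\ge c$ by the Berry--Esseen theorem; take for $A_k$ the whole space and the single function $f_1=1$. If $x\ge3\sqrt\ell$, then $Z_k<\tau$ on regular fields; take $A_k=\emptyset$ and no functions.

Suppose $1<x<3\sqrt\ell$. Let $r$ run over the at most $\ell^{2d}$ positions of the translated patch whose $j$-th coordinate is a multiple of $\lceil m_j/\ell^2\rceil$ for all $j$. As in Eq.\eqref{round}, on a regular field every $Y_s$ is within $a=\lceil6d\sqrt{v/\ell}\rceil$ of some $Y_r$. Put
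\[
\theta=x/\sqrt v,\qquad A_k=\{\max_rY_r\ge\tau-a\},\qquad f_r=e^{\theta(Y_r-\tau+a)},
\]
and note that $\theta a\le C$. The law $f_r\,d\PP/\gamma_r$ is a product law, exponentially tilted on one window, so Lemma~\ref{virt} applies to it.

Under this law $Y_r$ has variance $v(1+O(\theta q))$ and mean $\mu w+\theta v(1+O(\theta q))=\tau+O(\ell^2)$. The interval $[\tau,\tau+1/\theta]$ has length $\sqrt v/x$, and the Berry--Esseen error is $O(q/\sqrt v)=O(\ell^{-3})$. So $Y_r$ falls in this interval with tilted probability at least $c/\sqrt\ell$. Undoing the tilt gives
\[
u(\tau)\ge c\,\ell^{-1/2}\,\EE e^{\theta(Y_r-\tau)}\ge c\,\ell^{-1/2}\gamma_r ,
\]
and hence $\sum_r\gamma_r\le\kappa u(\tau)$.

\emph{Case 2: $v<\ell^8$.} By Eq.\eqref{sig}, $pw\le\ell^9$. Split the patch into at most $\ell^{11d}$ boxes of positions, indexed by $r$, with sides at most $\lceil m_j/\ell^{11}\rceil$. For one of them, let $I$ and $O$ be the intersection and the union of its windows. Then $|O\setminus I|\le Cw\ell^{-11}$. Let $P$ be the event that $O$ contains at most $\ell^{10}$ nonzero entries, and let $f_r$ be the indicator of
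\[
P\cap\Big\{Y(I)+\sum_{i\in O\setminus I}\max(X_i,0)\ge\tau\Big\}.
\]
Put $A_k=\{\sum_rf_r\ge1\}$. Property (1) follows from Eq.\eqref{rc}.

Replace the negative entries of $O\setminus I$ by zeros. By Eq.\eqref{sig}, the law of the new field has density at most
\[
(1-p)^{-|O\setminus I|}\le\exp\big((q+1)p|O\setminus I|\big)\le2
\]
with respect to $\PP$. Therefore $\gamma_r\le2\PP(P\cap\{Y(O)\ge\tau\})$. Now condition on the multiset of values in $O$. On $P$, all nonzero entries lie in $I$ with conditional probability at least $1-\ell^{10}|O\setminus I|/|O|\ge1/2$, and in that case each of our windows has sum $Y(O)$. Thus $\gamma_r\le4u(\tau)$, as required.

It remains to compute $\gamma_r$ and to simulate. The numbers of nonzero entries in $I$ and $O\setminus I$ are independent binomial variables, and only polynomially many pairs of values are compatible with $P$. Given such a pair, the positions of these entries are uniform and their values are i.i.d. The conditional probability that $f_r=1$ is found by convolution, since all partial sums are bounded by $q\ell^{10}$ in absolute value. The same tables allow us to draw the pair, and then the values one by one, given $f_r=1$.
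\end{proof}

\subsection{Conditioning on the other patches}
Let $E_k$ be events determined by the field on $\Omega_k$, with $\PP(E_k)\le\pi$. For a set $\Lambda$ of patches, let $F(\Lambda)$ be the event that no $E_k$ with $k\in\Lambda$ occurs. Write $Q(k,r)=\{k'\in\mathbb Z^d:|k'-k|\le r\}$. The next lemma is a cluster expansion estimate of a standard type (see \citet{Do} and \citet{SS}); we prove the form we need.

\begin{lemma}\label{decay}
Suppose that $\pi$ is smaller than a suitable constant depending on $d$. Then $\PP(E_k|F(\Lambda))\le2\pi$ for all $k$ and $\Lambda$. If $D$ is determined by the field on $\bigcup_{|k'-k|\le1}\Omega_{k'}$, and $\Lambda\cap Q(k,r)=\Lambda'\cap Q(k,r)$, then
\[
\big|\PP(D|F(\Lambda))-\PP(D|F(\Lambda'))\big|\le Ce^{-r}.
\]
\end{lemma}

\begin{proof}
The first claim is the usual induction on $|\Lambda|$ in the Lov\'asz local lemma: on separating $\Lambda\cap Q(k,1)$ from the rest of $\Lambda$, one gets $\PP(E_k|F(\Lambda))\le\pi/(1-2\cdot3^d\pi)$.

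Call two indices adjacent if they are at distance $1$. For a set $\Gamma$ of patches put $E_\Gamma=\bigcap_{k'\in\Gamma}E_{k'}$, and let $\Gamma^*$ be the set of indices within distance $1$ of $Q(k,1)\cup\Gamma$. Expand $\prod_{k'\in\Lambda}(1-\1_{E_{k'}})$ as a sum over subsets of $\Lambda$, and group the subsets according to their part $\Gamma$ connected to $Q(k,1)$. The remaining part is an arbitrary subset of $\Lambda\setminus\Gamma^*$, whose events are independent of $D\cap E_\Gamma$. Hence
\begin{equation}\label{exp}
\PP(D|F(\Lambda))=\sum_\Gamma(-1)^{|\Gamma|}\,\PP(D\cap E_\Gamma)\,\frac{\PP(F(\Lambda\setminus\Gamma^*))}{\PP(F(\Lambda))},
\end{equation}
where the sum is over all $\Gamma\subset\Lambda$, possibly empty, with $Q(k,1)\cup\Gamma$ connected.

There are at most $C^{n+1}$ such sets of size $n$, and for them $\Gamma^*\subset Q(k,n+2)$. Restoring the elements of $\Lambda\cap\Gamma^*$ in lexicographic order, we write the ratio in Eq.\eqref{exp} as a product of at most $C(n+1)$ factors of the form $(1-\PP(E_{k'}|F(\Lambda'')))^{-1}\in[1,2]$, with $k'\in\Gamma^*$.

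Let $M$ be the least number such that
\[
\big|\PP(E_k|F(\Lambda))-\PP(E_k|F(\Lambda'))\big|\le Me^{-r}
\]
for all $k$, all $r\ge0$ and all $\Lambda,\Lambda'$ which agree on $Q(k,r)$. It is finite because there are finitely many patches. Compare Eq.\eqref{exp} for $\Lambda$ and $\Lambda'$. If $n+2\le r$, the same sets $\Gamma$ of size $n$ occur in both sums, and the corresponding ratios differ by at most $C^{n+1}Me^{n+2-r}$. If $n+2>r$, each ratio is at most $C^{n+1}e^{n+2-r}$. Therefore
\begin{equation}\label{boot}
\big|\PP(D|F(\Lambda))-\PP(D|F(\Lambda'))\big|\le(M+1)e^{-r}\sum_{n\ge0}C^{n+1}\max_{|\Gamma|=n}\PP(D\cap E_\Gamma),
\end{equation}
with $\Gamma$ ranging over subsets of $\Lambda\cup\Lambda'$.

Among any $n$ indices, at least $n/2^d$ are congruent modulo $2$, and their events are independent. So $\PP(E_\Gamma)\le\pi^{n/2^d}$. Take first $D=E_k$. If $k\in\Lambda$, both probabilities on the left of Eq.\eqref{boot} vanish. Otherwise $\PP(D\cap E_\Gamma)\le\pi^{(n+1)/2^d}$, and the sum is at most $1/2$ for small $\pi$. Thus $M\le(M+1)/2$, that is, $M\le1$. For general $D$ the sum is at most $C$, which proves the lemma.
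\end{proof}

Now fix an integer $\tau$ and a number $\pi$ such that
\begin{equation}\label{small}
\pi(\tau)\le\pi\le\tfrac12(2\ell+1)^{-d},\qquad N\pi\le2\kappa\ell .
\end{equation}
Define $Z_k'=\hat Z_k$ on $A_k\cap\{\hat Z_k\ge\tau\}$ and $Z_k'=\tau-1$ elsewhere, and put $S'=\max_kZ_k'$. By Proposition~\ref{local} and Lemma~\ref{plant},
\begin{equation}\label{Sp}
S'=\max(S,\tau-1)\quad\text{outside an event of negligible probability.}
\end{equation}
The variable $Z'_k$ is a function of the field on $\Omega_k$ which we can evaluate in polynomial time on \emph{every} field. In particular, no new error arises when it is evaluated under an importance sampling law.

In the next lemma $E_k=\{Z_k'\ge z_k\}$ with $z_k\ge\tau$, so that $E_k\subset A_k$. The numbers $z_k$ and membership in $\Lambda$ are assumed computable in polynomial time. An \emph{$a$-coin} is a polynomial time procedure which succeeds with probability $a$, up to a negligible error. As in \citet{KO}, we build coins from other coins without computing their probabilities. Patches are ordered lexicographically.

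\begin{lemma}\label{coin}
Under Eq.\eqref{small} there is a $\PP(F(\Lambda))$-coin.
\end{lemma}

\begin{proof}
Let $k$ be a patch and $\Lambda_0$ a set of at most $(2\ell+1)^d$ patches. Run the procedure of Lemma~\ref{plant} at $k$. If it returns a field, complete it by an independent i.i.d.\ field outside $\Omega_k$ and test $E_k\cap F(\Lambda_0)$. This is a coin with probability
\begin{equation}\label{basic}
\PP(E_k\cap F(\Lambda_0))/\pi .
\end{equation}
Next, write
\[
\beta=1-\PP(F(\Lambda_0))=\sum_{k'\in\Lambda_0}\PP\big(E_{k'}\cap F(\{k''\in\Lambda_0:k''<k'\})\big).
\]
Since $2\pi|\Lambda_0|\le1$, we can select at most one $k'\in\Lambda_0$, each with probability $2\pi$, and toss the coin \eqref{basic} for the corresponding term. If none is selected we fail. This is a $2\beta$-coin. Draw $n\ge0$ with probability $2^{-n-1}$ and toss this coin $n$ times; values $n>2\ell$ may be ignored. All tosses succeed with probability
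\[
\sum_{n\ge0}2^{-n-1}(2\beta)^n=\frac1{2\PP(F(\Lambda_0))}.
\]
Requiring in addition that an independent coin \eqref{basic} succeeds, we get a coin with probability $\PP(E_k|F(\Lambda_0))/(2\pi)$.

For $k\in\Lambda$ put $\Lambda_k=\{k'\in\Lambda:k'<k\}$ and $\rho_k=\PP(E_k|F(\Lambda_k))$, so that $\PP(F(\Lambda))=\prod_{k\in\Lambda}(1-\rho_k)$. Take $\Lambda_0=\Lambda_k\cap Q(k,\ell)$ above. By Lemma~\ref{decay} we obtain a $\rho_k/(2\pi)$-coin.

Mark each patch independently with probability $2\pi$, by drawing first the number of marks and then their locations. There are at most $4N\pi+2\ell$ marks, except with negligible probability. Toss the last coin at every marked $k\in\Lambda$, and declare success if all these tosses fail. The probability of success is $\prod_{k\in\Lambda}(1-\rho_k)$, up to a negligible error.
\end{proof}

\subsection{The algorithm}
Under Eq.\eqref{small}, one \emph{trial} proposes a patch and tests whether it is the first to attain $S'$. The trial fails as soon as one of its steps fails.

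\begin{itemize}
\item[] Begin
\begin{enumerate}
\item[Step 1] Choose a patch $k$ uniformly and generate a field $\xi$ on $\Omega_k$ by Lemma~\ref{plant}. Compute $z=Z_k'(\xi)$, and fail if $z<\tau$.
\item[Step 2] Put $E_{k'}=\{Z'_{k'}\ge z\}$ for $k'<k$ and $E_{k'}=\{Z'_{k'}\ge z+1\}$ for $k'\ge k$. Let $\Lambda$ be the set of patches at distance at least $2$ from $k$. Toss a $\PP(F(\Lambda))$-coin.
\item[Step 3] Draw fresh i.i.d.\ virtual fields until one satisfies $F(\Lambda\cap Q(k,\ell))$. Replace its restriction to $\Omega_k$ by $\xi$.
\item[Step 4] Fail if, in the resulting field, $E_{k'}$ occurs for some $k'$ adjacent to $k$. Otherwise return $z$.
\end{enumerate}
\item[] End
\end{itemize}

\begin{proposition}\label{trial}
Under Eq.\eqref{small} a trial takes polynomial time. Up to a negligible error in total variation, it returns each $z\ge\tau$ with probability $\PP(S'=z)/(N\pi)$.
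\end{proposition}

\begin{proof}
Each draw in Step 3 is accepted with probability at least $1-(2\ell+1)^d\pi\ge1/2$, which gives the time bound.

Fix $k$ and a configuration $\xi$ on $\Omega_k$ with $Z_k'(\xi)=z\ge\tau$. Let $D_\xi$ be the event that no $E_{k'}$ with $k'$ adjacent to $k$ occurs when the field on $\Omega_k$ is replaced by $\xi$. Both $D_\xi$ and $F(\Lambda)$ depend only on the field outside $\Omega_k$. Hence the conditional probability, given that the field equals $\xi$ on $\Omega_k$, that $k$ is the first patch attaining $S'$ is
\[
\PP(F(\Lambda))\,\PP(D_\xi|F(\Lambda)).
\]
By Lemmas~\ref{decay} and \ref{coin}, this is the probability that Steps 2--4 succeed, up to a negligible error which is uniform in $\xi$. In Step 1, a pair $(k,\xi)$ with $Z_k'(\xi)\ge\tau$ is produced with probability $\PP(\xi)/(N\pi)$. Summing over $k$ and $\xi$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
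If $N<4\kappa\ell(2\ell+1)^d$, compute all the $\hat Z_k$ on one virtual field and return their maximum.

Otherwise put $\pi=2\kappa\ell/N$. By Lemma~\ref{plant}, $\pi(-qw)\ge1/2>\pi$ and $\pi(qw+1)\le2e^{-\ell}\le\pi/2$. Bisection, which needs no monotonicity for this purpose, finds an integer $\tau$ with
\[
\pi(\tau)\le\pi<\pi(\tau-1).
\]
Then Eq.\eqref{small} holds. Moreover $\kappa u(\tau-1)\ge\pi/2$, that is, $Nu(\tau-1)\ge\ell$. By Eqs.\eqref{disj} and \eqref{Sp}, $\PP(S'\ne S)$ is negligible.

Repeat the following round until a value is returned. With probability $N\pi/(1+N\pi)$, run a trial. Otherwise toss the coin of Lemma~\ref{coin}, with all $z_k=\tau$ and $\Lambda$ the set of all patches, and return $\tau-1$ if it succeeds. Up to a negligible error, a round returns each $z\ge\tau-1$ with probability $\PP(S'=z)/(1+2\kappa\ell)$. So $\ell(1+2\kappa\ell)$ rounds suffice, except with negligible probability, and the value returned has the law of $S'$ up to a negligible error.
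\end{proof}

\section{Error bounds, binomial and Poisson models}\label{s4}
\noindent
Small tail probabilities can be estimated with the same number of replications as moderate ones, up to a polynomial factor. The simulation error can also be removed altogether, at a higher cost.

\begin{corollary}\label{tail}
In the setting of Theorem~\ref{main}, put $n=q+b+\log(V/\e)$.
\begin{enumerate}
\item Given $\tau$ and $\delta$, let $\alpha=\PP(S\ge\tau)$. In time $C\delta^{-2}(n+\log(1/\delta))^C$ one can compute an estimate $\hat\alpha$ such that $|\hat\alpha-\alpha|\le\delta\alpha+\e$ with probability at least $1-\e$.
\item A deterministic algorithm computes, in time $\exp(Cn^C)$, a distribution within total variation distance $\e$ of the law of $S$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Eq.\eqref{disj}, $\alpha\ge\frac12\min(1,Nu(\tau))$, and so
\begin{equation}\label{eff}
\min(1,N\pi(\tau))\le2\kappa\alpha+2Ne^{-\ell}.
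\end{equation}
If $N\pi(\tau)>\frac12(2\ell+1)^{-d}$, then $\alpha\ge\ell^{-C}$. We use the frequency of $\{S\ge\tau\}$ in $\delta^{-2}\ell^C$ runs of the algorithm of Theorem~\ref{main}.

Otherwise Eq.\eqref{small} holds with $\pi=\pi(\tau)$. Consider the variable which equals $N\pi$ if a trial returns a value and $0$ if it fails. By Proposition~\ref{trial} and Eq.\eqref{Sp}, its mean is $\alpha$ up to a negligible error, and its range is bounded by Eq.\eqref{eff}. We average $C\kappa\ell\delta^{-2}$ independent copies. In both cases Bernstein's inequality gives (1).

For (2), run the algorithm of Theorem~\ref{main} on every string of $Cn^C$ bits.
\end{proof}

\begin{corollary}\label{models}
Theorem~\ref{main} and Corollary~\ref{tail} hold for binomial and Poisson observations with rational parameters, with $q+b$ replaced by the binary length of the parameters. They also hold for the continuous scan statistic of a homogeneous Poisson process, with a rectangular region and an axis-parallel rectangular window, when $q+b+\log V$ is replaced by the binary length of the rational intensity and side lengths.
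\end{corollary}

\begin{proof}
Scanning a $B(\nu,p)$ field is the same as scanning a Bernoulli field in dimension $d+1$ with $T_{d+1}=m_{d+1}=\nu$. A Poisson field of mean $\lambda$ is within total variation distance $V\lambda^2/\nu$ of a $B(\nu,\lambda/\nu)$ field. Take $\nu=\lceil8V(1+\lambda)^2/\e\rceil$; only $\log\nu$ enters the running time.

In the continuous case, rescale so that the window is the unit cube and the region is $\prod_j[0,L_j]$. Let $\lambda$ be the expected total number of points. Count the points in the cubes of a grid of mesh $1/m$, where all $mL_j$ are integers. As a function of $s_j$, the set of points in the window can change only at the numbers $x_j$ and $x_j-1$, with $x$ a point of the process. With probability at least $1-C(1+\lambda)^2/m$, for every $j$ these numbers are more than $1/m$ from each other and from $0$ and $L_j-1$. Then the discrete and continuous scan statistics coincide. It suffices to take $m\ge C(1+\lambda)^2/\e$.
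\end{proof}

\section{Windows of unknown size}\label{s5}
\noindent
Let the $X_i$ be Bernoulli variables with known parameter $0<p\le1/2$. The log-likelihood ratio for an increased rate in a box with $n$ sites and $y$ events is
\[
g(y,n)=y\log\frac y{np}+(n-y)\log\frac{n-y}{n(1-p)}\quad\text{if }y>np,
\]
and $g(y,n)=0$ otherwise. It is nondecreasing in $y$ and nonincreasing in $n$. Let $G$ be the maximum of $g(Y(B),|B|)$ over all boxes $B\subset\MR$ whose $j$-th side is at least $m_j$ for each $j$. The choice $m_j=1$ allows every box.

\begin{theorem}\label{multi}
Let $p\in(0,1/2]$ and $t>0$ be rational, of total binary length $b$. There is a randomized algorithm which runs in time $C\big(\delta^{-1}(b+\log(V/\e))\big)^C$ and returns $\hat\alpha$ such that, with probability at least $1-\e$,
\[
(1-\delta)\,\PP(G\ge t+\delta)-\e\le\hat\alpha\le(1+\delta)\,\PP(G\ge t)+\e .
\]
\end{theorem}

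There is no $1$-dependent structure here, since a box can meet very many boxes of other shapes. We show instead that the total covariance between boxes of very different shapes is small. In this section $\ell=\lceil C_0(b+\log(V/(\delta\e)))\rceil$, and polynomial means at most $(\ell/\delta)^C$.

\subsection{Reducing the family of boxes}
We use an approximating family of the kind introduced by \citet{ADH} and \citet{Wa}. Put $M=(\ell/\delta)^4$ and $K=(\ell/\delta)^6$. On axis $j$, consider the nonempty intervals $(ih,i'h]\cap\{1,\dots,T_j\}$, where $h\le T_j$ is a power of $2$ and $0\le i<i'\le i+2K+2$. The \emph{net} $\MN$ consists of the products of such intervals with sides at least $m_j$, repetitions allowed. It splits into polynomially many families, each formed by the translates of one box along a rectangular grid. Each site lies in at most $D=((2K+2)^2\ell)^d$ boxes of $\MN$.

\begin{lemma}\label{net}
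On a regular field, $\max_{B\in\MN}g(Y(B),|B|)\ge G-\delta/2$.
\end{lemma}

\begin{proof}
An interval shorter than $2K$ is one of our intervals. An interval with length in $[Kh,2Kh)$, $h\ge2$, can be rounded outwards to multiples of $h$. Thus every box $B$ in the definition of $G$ lies in some $B'\in\MN$ with $n'\le(1+C/K)n$, where $n=|B|$ and $n'=|B'|$. We may assume $n'>n$.

Suppose $np\ge M$, and let $x,x'$ be the standardized values of $Y(B),Y(B')$. By Eq.\eqref{ra}, $|x|,|x'|\le3\sqrt\ell$. Taylor's formula gives
\[
g(Y(B),n)=\tfrac12\max(x,0)^2+O(\ell^{3/2}M^{-1/2}),
\]
and similarly for $B'$. The set $B'\setminus B$ is a disjoint union of at most $2d$ boxes, so Eq.\eqref{ra} also gives $|x-x'|\le C(\sqrt{\ell/K}+\ell M^{-1/2})$. The two values of $g$ therefore differ by at most $C(\ell K^{-1/2}+\ell^{3/2}M^{-1/2})\le\delta/2$.

Suppose $np<M$. Then $y=Y(B)\le4M$ by Eq.\eqref{rc}. Also $1\le n'-n\le Cn/K$, so $y\le n/2$. Where $g>0$, its derivative in the second variable is $\log\frac{1-y/n}{1-p}\ge-2y/n$. Hence
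\[
g(Y(B'),n')\ge g(y,n')\ge g(y,n)-CM/K\ge g(y,n)-\delta/2.\qedhere
\]
\end{proof}

For each volume $n$ occurring in $\MN$, find by bisection an integer $\tau(n)\in[1,n+1]$ such that $g(y,n)\ge t$ for $y\ge\tau(n)$ and $g(y,n)<t+\delta/2$ for $y<\tau(n)$. Put
\[
E_B=\{Y(B)\ge\tau(|B|)\},\quad P_B=\PP(E_B),\quad\Theta=\sum_{B\in\MN}P_B,\quad\alpha=\PP\Big(\bigcup_{B\in\MN}E_B\Big).
\]
By Lemma~\ref{net}, $\PP(G\ge t+\delta)-\e/2\le\alpha\le\PP(G\ge t)$. It is therefore enough to estimate $\alpha$ with relative error $\delta$.

If $1/\eta$ is polynomial, then in polynomial time we can compute $P_B$ with relative error $\eta$, and simulate $Y(B)$ given $E_B$ within $\eta$ in total variation. Indeed, the binomial masses are unimodal and their logarithms are computable. After discarding the masses in the tail which are smaller than $c\eta/V$ times the largest one there, bisection gives a step function with polynomially many steps which approximates the others within a factor $1+c\eta$.

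Two cases can be settled at once. If $\tau(|B|)=1$ for some $B\in\MN$, then $g(1,w)\ge t$. So $\PP(G\ge t)=1-(1-p)^V$, and we return this number. If $P_B\ge2^d\ell|B|/V$ for some $B\in\MN$, then the disjoint translates of $B$ give $\PP(G\ge t)\ge1-e^{-\ell}$, as in Eq.\eqref{disj}, and we may return $1$. Testing the latter condition up to a constant factor, we may assume
\begin{equation}\label{assume}
\tau(|B|)\ge2,\qquad P_B\le C\ell|B|/V\qquad(B\in\MN).
\end{equation}
Since $\sum_{B\in\MN}|B|\le DV$, this gives $\Theta\le C\ell D$. We may also assume $\Theta>0$.

\subsection{Computing the approximation error}
For $R\ge1$, let $\MN_R(B)$ be the set of boxes of $\MN$ which meet $B$ and whose sides are all within a factor $R$ of the corresponding sides of $B$. The events $E_B$ are increasing, so their covariances are nonnegative by Harris' inequality. Put
\[
\Psi(R)=\sum_{B\in\MN}\ \sum_{B'\in\MN\setminus\MN_R(B)}\Cov(\1_{E_B},\1_{E_{B'}}).
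\]

\begin{lemma}\label{cov}
Under Eq.\eqref{assume}, $\Theta\le C\ell D\alpha$ and $\Psi(R)\le CD\Theta(\ell/R)^{1/8}$.
\end{lemma}

\begin{proof}
Put $\rho(B,B')=|B\cap B'|/\sqrt{|B||B'|}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{schur}
\sum_{B,B'}\rho(B,B')\sqrt{P_BP_{B'}}=\sum_{i\in\MR}\Big(\sum_{B\ni i}\sqrt{P_B/|B|}\Big)^2\le D\Theta .
\end{equation}
Expand $\1_{E_B}$ in the orthonormal basis $\prod_{i\in I}(X_i-p)/\sigma$, $I\subset B$. By symmetry its coefficients depend only on $|I|$. Let $W_r(B)$ be the sum of their squares over $|I|=r$, so that $\sum_rW_r(B)=P_B$. Since $\binom{n_0}r\le(n_0/n)^r\binom nr$ for $n_0\le n$,
\begin{equation}\label{four}
\Cov(\1_{E_B},\1_{E_{B'}})\le\sum_{r\ge1}\rho(B,B')^r\sqrt{W_r(B)W_r(B')}.
\end{equation}
By Eqs.\eqref{schur} and \eqref{four}, the variance of $\sum_B\1_{E_B}$ is at most $D\Theta$. The second moment inequality gives $\alpha\ge\Theta/(\Theta+D)$, which proves the first claim.

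Only intersecting pairs contribute to $\Psi(R)$. For such a pair, two corresponding sides have ratio larger than $R$. Hence $\rho(B,B')\le R^{-1/2}$, and one of the boxes, say $B$, has $|B|\le V/R$. By Eq.\eqref{schur}, the terms with $r\ge2$ contribute at most $R^{-1/2}D\Theta$ in total.

For $r=1$, put $v=\Var Y(B)\ge|B|p/2$. The fourth central moment of $Y(B)$ is at most $3v^2+v$, so H\"older's inequality gives
\[
W_1(B)=\Cov(\1_{E_B},Y(B))^2/v\le P_B^{3/2}(3+1/v)^{1/2}.
\]
As $\tau(|B|)\ge2$, we have $P_B\le(|B|p)^2/2\le2v^2$. Consequently
\[
W_1(B)\le3P_B^{5/4}\le CP_B(\ell/R)^{1/4}.
\]
Using $W_1(B')\le P_{B'}$ and Eq.\eqref{schur}, the terms with $r=1$ contribute at most $CD\Theta(\ell/R)^{1/8}$.
\end{proof}

We now count each clump of exceedances once. The argument is related to the covariance bounds of \citet{BK} for coherent systems. Let $R_1,R_2,R_3\ge1$. Order $\MN$ by decreasing volume, breaking ties lexicographically. Call $B$ \emph{small} if $|B|\le V/R_3$, and \emph{large} otherwise. Let $F_B$ be the event that no $E_{B'}$ with $B'$ before $B$ occurs. Let $J_B$ be the event that $E_B$ occurs and that no $E_{B'}$ with $B'\in\MN_{R_1}(B)$ before $B$ does. Put
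\[
a=\sum_{B\text{ large}}\PP(E_B\cap F_B),\qquad\lambda=\sum_{B\text{ small}}\PP(J_B).
\]

\begin{lemma}\label{clump}
Assume Eq.\eqref{assume}. If $1/\eta$ is polynomial, there are polynomial $R_1,R_2,R_3$ such that
\[
\big|1-\alpha-(1-a)e^{-\lambda}\big|\le\eta\Theta .
\]
\end{lemma}

\begin{proof}
The members of $\MN_R(B)$ lie in a box of volume $(3R)^d|B|$, and each has volume at least $R^{-d}|B|$. Thus $|\MN_R(B)|\le D(3R^2)^d$. Let $\MN'(B)$ be the union of the sets $\MN_{R_2}(B')$ over $B'\in\MN_{R_1}(B)$. Its members lie in a box of volume $(5R_1R_2)^d|B|$. For small $B$, Eq.\eqref{assume} therefore gives
\[
\sum_{B'\in\MN'(B)}P_{B'}\le\zeta:=C\ell D(R_1R_2)^d/R_3 .
\]
Fix a small $B$, and let $H_B$ be the event that no $E_{B'}$ occurs with $B'$ before $B$ and outside $\MN'(B)$. Union bounds give $0\le\PP(H_B)-\PP(F_B)\le\zeta$ and
\[
0\le\PP(J_B\cap H_B)-\PP(E_B\cap F_B)\le\zeta P_B+\sum_{B'\notin\MN_{R_1}(B)}\Cov(\1_{E_B},\1_{E_{B'}}).
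\]
Let $U$ and $U'$ count the events $E_{B'}$ which occur with $B'\in\MN_{R_1}(B)$ and with $B'\notin\MN'(B)$, respectively. The four functions $U\pm\1_{J_B}$ and $U'\pm\1_{H_B}$ are increasing. As in \citet{Ne}, Harris' inequality applied to them yields
\[
|\PP(J_B\cap H_B)-\PP(J_B)\PP(H_B)|\le\Cov(U,U').
\]
Every pair of boxes which contributes to $\Cov(U,U')$ is counted in $\Psi(R_2)$, and it arises for at most $D(3R_1^2)^d$ choices of $B$. Adding the three estimates and summing over $B$, we obtain
\begin{equation}\label{tot}
\sum_{B\text{ small}}\big|\PP(E_B\cap F_B)-\PP(J_B)\PP(F_B)\big|\le\Psi(R_1)+CDR_1^{2d}\Psi(R_2)+2\zeta\Theta .
\end{equation}

With probability $1-a$, no $E_B$ with $B$ large occurs. Passing from $B$ to the next box decreases $\PP(F_B)$ by $\PP(E_B\cap F_B)$. By induction, $1-\alpha$ differs from $(1-a)\prod_{B\text{ small}}(1-\PP(J_B))$ by at most the right side of Eq.\eqref{tot}. The product differs from $e^{-\lambda}$ by at most $\sum_{B\text{ small}}P_B^2\le\zeta\Theta$. By Lemma~\ref{cov} we can choose $R_1$, then $R_2$, then $R_3$, all polynomial, so that the total error is at most $\eta\Theta$.
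\end{proof}

\begin{proof}[Proof of Theorem~\ref{multi}]
Take $\eta=c\delta/(\ell D)$ and apply Lemma~\ref{clump}. Select $B\in\MN$ with probability $P_B/\Theta$, by choosing first a family of translates and then a uniform member of it. Draw $Y(B)$ given $E_B$, and form the corresponding virtual field, which is i.i.d.\ outside $B$. If $B$ is large, test $F_B$. If $B$ is small, test $J_B$.

There are at most $DR_3$ large boxes, and $\MN_{R_1}(B)$ can be listed in polynomial time. So each test needs polynomially many queries. The probabilities of a successful test with $B$ large and with $B$ small are $a/\Theta$ and $\lambda/\Theta$, up to an error $C\eta$ caused by the approximation of the binomial tails. We also know $\Theta$ with relative error $\eta$.

By Hoeffding's inequality, $\ell\eta^{-2}$ repetitions give estimates $\hat a\in[0,1]$ and $\hat\lambda\ge0$ with errors at most $C\eta\Theta$, with probability at least $1-\e$. Put $\hat\alpha=1-(1-\hat a)e^{-\hat\lambda}$. By Lemmas~\ref{cov} and \ref{clump}, $|\hat\alpha-\alpha|\le C\eta\Theta\le\delta\alpha$ when the constant in $\eta$ is small enough. We return $\hat\alpha$, rounded to precision $\e/2$.
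\end{proof}

\begin{remark}
Theorem~\ref{multi} also covers $B(\nu,p)$ observations with $p\le1/2$, with $\log\nu$ added to $b$. As in Corollary~\ref{models}, one adds a coordinate with $m_{d+1}=T_{d+1}=\nu$.
\end{remark}

\section{Conclusions}\label{s6}
\noindent
In fixed dimension, the scan statistic of an i.i.d.\ field with values in $\{0,\dots,q\}$, or of a binomial or Poisson field, can be simulated to any accuracy at a cost which depends on the region, the window and the accuracy only through their numbers of digits. The exponents in our bounds grow with $d$ and are large. We have not tried to optimize them, and we report no numerical experiments. For the scan over boxes of all sizes the result is weaker: the cost is polynomial in $1/\delta$, and an error $\delta$ in the threshold is allowed. Whether that statistic can be simulated with the guarantees of Theorem~\ref{main} is left open.

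\end{document}
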